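# Planning loss in offline Input-Driven MDPs from a single Bellman step

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline RL, Input-Driven MDP, Planning loss, Discount factor, Coupling

## Summary

Lefebvre & Durand (2025) bound the loss of an agent that plans with a reduced discount factor on an imperfect model of its inputs. Their proof splits the loss into bias and variance, then combines separate results on the horizon, the model error and the smoothness of the value function. We prove the same bound directly. We compare the true value at one state with the planner's value at another, subtract the distance between the two states, and take the maximum after one Bellman step.

## Contribution(s)

1. We give a short, self-contained proof of the planning loss bound for Exo-MDPs (Theorem 1), with its original hypotheses and constants.
   **Context:** The bound is Theorem 1 of Lefebvre & Durand (2025). Their proof invokes a value bound of Castro (2020) and three lemmas of Jiang et al. (2015). Ours invokes none of these.
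2. We deduce the bound on optimal input-dependent discount factors from the same inequality (Theorem 2).
   **Context:** This recovers Theorem 2 of Lefebvre & Durand (2025) with the constant 8 lowered to 4, and adds a form that needs no convexity.

## Abstract

We give a short proof of the planning loss bound of Lefebvre & Durand (2025) for Input-Driven Markov Decision Processes (IDMDPs). It uses the Bellman equation, the definition of the input metric and one explicit coupling. It needs no bias-variance decomposition, simulation lemma or prior Lipschitz bound on values. The same argument sharpens their result on input-dependent discount factors.

## 1 Introduction

A short planning horizon can protect an agent from errors in its model (Jiang et al., 2015). Lefebvre & Durand (2025) quantify this effect in IDMDPs (Mao et al., 2018), where the errors concern inputs that evolve regardless of the agent's actions. Their bound weighs these errors by a bisimulation metric.

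Two value functions matter: the one the agent is judged on (true model, long horizon) and the one it optimizes (approximate model, short horizon). The metric in the bound is tailored to a third (true model, short horizon). The original proof, the only one we know of, passes through this third function and therefore needs three estimates: its Lipschitz constant, and its distance to each of the other two.

**Contributions** We show that the third function can be dropped. We compare the first two at *different* states and use the metric as a penalty. The reward terms in the Bellman equations are then absorbed by the reward term in the definition of the metric, and one contraction argument replaces the three estimates. The complete proof is in Supp. Secs. 7 and 8.

## 2 Problem setting: Offline Input-Driven MDPs

**Input-Driven MDP** An IDMDP $M$ has finite sets of inputs $\mathcal Z$, states $\mathcal S$ and actions $\mathcal A$, transition functions $P_z(z'|z)$ and $P_s(s'|z,s,a)$, and expected rewards $R(z,s,a)\in[0,R_{\max}]$. We call $x=(z,s)$ an augmented state.

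For a fixed policy $\pi:\mathcal Z\times\mathcal S\to\mathcal A$, write $r(x)=R(z,s,\pi(x))$. Let $P(x)$ be the law of the next augmented state, whose coordinates $z'\sim P_z(\cdot|z)$ and $s'\sim P_s(\cdot|z,s,\pi(x))$ are independent. For $\gamma\in[0,1)$, the expected discounted return $V^\pi_{M,\gamma}$ lies in $[0,R_{\max}/(1-\gamma)]$ and satisfies the Bellman equation

$$V^\pi_{M,\gamma}(x)=r(x)+\gamma\,\mathbb E_{X\sim P(x)}V^\pi_{M,\gamma}(X).$$

An optimal policy $\pi^\star_{M,\gamma}$ maximizes this value at every $x$. Ties may be broken arbitrarily.

**Approximate model** In the Exo-MDP setting (Sinclair et al., 2023), the agent's model $\widehat M$ is $M$ with $P_z$ replaced by an arbitrary transition function $\widehat P_z$. We write $\widehat P(x)$ for the law of the next augmented state in $\widehat M$.

## 3 Shallow planning in IDMDPs

**Planning loss** The agent plans in $\widehat M$ with discount factor $\gamma$. It is evaluated in $M$ with discount factor $\beta$, where $0\le\gamma\le\beta<1$. Lefebvre & Durand (2025) take $\beta$ to be the Blackwell discount factor $\gamma_{\rm Bw}$. Any $\beta<1$ will do.

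**Definition 1** (Input metric; Castro, 2020; Lefebvre & Durand, 2025)**.** *Given $\pi$ and $\gamma$, let $d=d^\pi_{{\rm states},\gamma}$ be the pseudometric on $\mathcal Z\times\mathcal S$ satisfying*

$$d(x,y)=|r(x)-r(y)|+\gamma\min_{X\sim P(x),\;Y\sim P(y)}\mathbb E\,d(X,Y).\tag{1}$$

*The minimum, taken over joint laws with these marginals, is the Wasserstein distance $W_1(d)(P(x),P(y))$. Set*

$$d^\pi_{{\rm input},\gamma}(z_i,z_j)=\max_{s\in\mathcal S}d\big((z_i,s),(z_j,s)\big).$$

The cited papers write $P(x)$ as a law on classes of $\pi$-bisimilar states. This gives the same Wasserstein distance, since $d$ vanishes within each class. We abbreviate

$$\varepsilon=\max_z\|\widehat P_z(\cdot|z)-P_z(\cdot|z)\|_1,\qquad D=\max_{z_i,z_j}\max_\pi d^\pi_{{\rm input},\gamma}(z_i,z_j).$$

The shorter horizon and the model error will cost, per step, at most

$$b=\frac{\beta-\gamma}{1-\beta}R_{\max}\qquad\text{and}\qquad c=\frac{\gamma\varepsilon D}{2}.$$

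**Lemma 1** (Comparison at two states)**.** *For every policy $\pi$ and all augmented states $x,y$,*

$$-d(x,y)-\frac{c}{1-\gamma}\;\le\;V^\pi_{M,\beta}(x)-V^\pi_{\widehat M,\gamma}(y)\;\le\;d(x,y)+\frac{b+c}{1-\gamma}.$$

The proof couples one true step from $x$ with one model step from $y$ (see Supp. Sec. 7). Taking $x=y$ gives the main theorem (see Supp. Sec. 8).

**Theorem 1** (Planning loss; Lefebvre & Durand, 2025)**.** *For an Exo-MDP $M$, its approximation $\widehat M$, and $0\le\gamma\le\beta<1$,*

$$\Big\|V^{\pi^\star_{M,\beta}}_{M,\beta}-V^{\pi^\star_{\widehat M,\gamma}}_{M,\beta}\Big\|_\infty\le\frac{\beta-\gamma}{(1-\beta)(1-\gamma)}R_{\max}+\frac{\gamma}{1-\gamma}\,\varepsilon D.$$

## 4 Input-dependent planning

In this section $\widehat M$ may be any IDMDP on the same spaces as $M$. The planning loss at input $z$ is

$$f_z(\gamma)=\max_{s}\Big|V^{\pi^\star_{M,\beta}}_{M,\beta}(z,s)-V^{\pi^\star_{\widehat M,\gamma}}_{M,\beta}(z,s)\Big|.$$

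**Theorem 2** (Optimal input-dependent discount factor)**.** *Let $\gamma_i$ and $\gamma_j$ minimize $f_{z_i}$ and $f_{z_j}$ on $[0,\beta]$, and let $\Delta=\max_\pi d^\pi_{{\rm input},\beta}(z_i,z_j)$. Then*

$$\big[f_{z_i}(\gamma_j)-f_{z_i}(\gamma_i)\big]+\big[f_{z_j}(\gamma_i)-f_{z_j}(\gamma_j)\big]\le4\Delta.\tag{2}$$

*If both losses are $\mu$-strongly convex with $\mu>0$, then $|\gamma_i-\gamma_j|\le\sqrt{4\Delta/\mu}$.*

This also follows from Lemma 1 (see Supp. Sec. 9). The last assertion implies Theorem 2 of Lefebvre & Durand (2025), whose bound is $\sqrt{8\Delta/\mu}$.

**Remark 1** (Convexity)**.** Their convexity hypothesis cannot hold exactly when $\beta>0$. There are finitely many policies, so $f_z$ takes finitely many values, whereas a strongly convex function takes each value at most twice. Equation 2 holds regardless: exchanging the optimal discount factors of two similar inputs costs little.

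## 5 Related Work

**The original proof** Lefebvre & Durand (2025) bound the bias with Lemma 1 of Jiang et al. (2015). For the variance, they apply Lemmas 3 and 4 of that paper, the latter being a simulation lemma for $Q$-functions. They then center the value function, apply Hölder's inequality, and invoke Theorem 3 of Castro (2020), which is proved by induction using the dual form of $W_1$.

In our proof, the bias lemma, the simulation lemma and Castro's theorem are all replaced by the single step in Equation 4. Redrawing the input takes the place of the centering. The function $V^\pi_{M,\gamma}$, the policy $\pi^\star_{M,\gamma}$ and the $Q$-functions are not needed. Our closing comparison of two policies is the standard one, which also underlies Lemma 3 of Jiang et al. (2015).

**Bisimulation metrics and couplings** Bisimulation metrics for MDPs are due to Ferns et al. (2004). Their interpretation through coupled processes is developed by Ferns & Precup (2014) and Calo et al. (2024). Kemertas & Aumentado-Armstrong (2021) prove on-policy value bounds with mismatched discount factors, by way of a separate discount lemma, and state aggregation bounds under model error.

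The closest technique is that of Tao et al. (2025). They compare optimal values at states of two MDPs with a common discount factor, and they also glue couplings and keep shared probability mass in place. They construct a new metric between the two MDPs and establish its properties by induction. We work only with the metric already present in the theorem.

The input redraw in our proof is the classical maximal coupling (Lindvall, 1992). Maximizing a difference of two functions at two points, minus a penalty, is the doubling of variables used in comparison principles for partial differential equations (Crandall et al., 1992).

## 6 Conclusion

The planning loss bound for Exo-MDPs follows from one Bellman step on pairs of states (Lemma 1). The same inequality controls the variation of the planning loss across inputs (Theorem 2).

**Limitations and future work** Our contribution to Theorem 1 is the proof, and the tools in it are classical. The bound itself still uses the worst input and the worst policy. Letting the cost $c$ vary along the coupled process may lead to more local bounds.

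# Supplementary Materials

## 7 Proof of Lemma 1

Fix $x$ and $y=(z,s)$, and let $(X,Y)$ attain the minimum in Equation 1. Write $p=P_z(\cdot|z)$ and $\hat p=\widehat P_z(\cdot|z)$. Form $\widehat Y$ from $Y$ using fresh randomness: keep its state, keep its input $z'$ with probability $\min\{1,\hat p(z')/p(z')\}$, and otherwise redraw the input in proportion to $(\hat p-p)_+$.

A redraw has probability $\|\hat p-p\|_1/2\le\varepsilon/2$ and moves $Y$ by at most $D$. The new input has law $\min\{p,\hat p\}+(\hat p-p)_+=\hat p$ and is still independent of the state of $Y$. Thus $\widehat Y\sim\widehat P(y)$ and $\gamma\,\mathbb E\,d(Y,\widehat Y)\le c$. By Equation 1 and the triangle inequality,

$$|r(x)-r(y)|+\gamma\,\mathbb E\,d(X,\widehat Y)\le d(x,y)+c.\tag{3}$$

Let $h(x,y)=V^\pi_{M,\beta}(x)-V^\pi_{\widehat M,\gamma}(y)$. Subtracting the two Bellman equations gives

$$h(x,y)=r(x)-r(y)+\gamma\,\mathbb E\,h(X,\widehat Y)+(\beta-\gamma)\,\mathbb E\,V^\pi_{M,\beta}(X),\tag{4}$$

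where the last term lies in $[0,b]$. Adding Equation 3 to Equation 4, and then to its negative, yields

$$\begin{aligned}
(h-d)(x,y)&\le b+c+\gamma\,\mathbb E\,(h-d)(X,\widehat Y),\\
(-h-d)(x,y)&\le c+\gamma\,\mathbb E\,(-h-d)(X,\widehat Y).
\end{aligned}$$

Taking maxima over the finitely many pairs $(x,y)$, we obtain $(1-\gamma)\max(h-d)\le b+c$ and $(1-\gamma)\max(-h-d)\le c$. ∎

## 8 Proof of Theorem 1

Let $\pi^\star=\pi^\star_{M,\beta}$ and $\hat\pi=\pi^\star_{\widehat M,\gamma}$. Apply Lemma 1 to each policy with $y=x$, where $d(x,x)=0$. At every augmented state,

$$V^{\pi^\star}_{M,\beta}-\frac{b+c}{1-\gamma}\;\le\;V^{\pi^\star}_{\widehat M,\gamma}\;\le\;V^{\hat\pi}_{\widehat M,\gamma}\;\le\;V^{\hat\pi}_{M,\beta}+\frac{c}{1-\gamma},$$

where the middle inequality is the optimality of $\hat\pi$. Since $V^{\pi^\star}_{M,\beta}\ge V^{\hat\pi}_{M,\beta}$, the planning loss is at most $(b+2c)/(1-\gamma)$, which is the stated bound. ∎

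## 9 Proof of Theorem 2

Apply Lemma 1 with both models equal to $M$ and both discount factors equal to $\beta$, so that $b=c=0$. It gives $|V^\pi_{M,\beta}(z_i,s)-V^\pi_{M,\beta}(z_j,s)|\le\Delta$ for all $\pi$ and $s$. Hence $g=f_{z_i}-f_{z_j}$ satisfies $|g|\le2\Delta$, and the left side of Equation 2 equals $g(\gamma_j)-g(\gamma_i)\le4\Delta$.

On an interval, a $\mu$-strongly convex function exceeds its minimum by at least $\mu/2$ times the squared distance to its minimizer, even when the minimizer is an endpoint. Under that hypothesis each bracket in Equation 2 is at least $\frac\mu2|\gamma_i-\gamma_j|^2$, so $\mu|\gamma_i-\gamma_j|^2\le4\Delta$. ∎
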